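# Exact Stability Limits of Generalized Correntropy Adaptive Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized maximum correntropy criterion (GMCC) algorithm suppresses large errors. A noise-free scalar example and simulations have suggested that its probability of divergence (POD) is zero, but the vector case with noise was left open. We solve this problem for stationary Gaussian inputs with exponentially decaying memory, including colored tapped delay lines, and for i.i.d. noise with any nonconstant distribution. Neither the independence assumption nor a small step-size approximation is used. Except at finitely many step-sizes, the POD is zero or one according to the sign of the Lyapunov exponent of an explicit linear stochastic differential equation. Every filter with at least two taps diverges almost surely at large step-sizes, and its weight error then grows as $n^{1/3+o(1)}$. We also find the exact limit of mean-square stability, which is the zero of the *fifth* moment exponent of the same equation. None of the limits depends on the noise. For white input they coincide in a closed form, which for the Gaussian kernel is $4\sqrt2/((m-1)\sigma_x^2)$ at every bandwidth. For colored input they separate, and four distinct regimes occur.**

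***Key Words:*** *Correntropy; GMCC algorithm; probability of divergence; mean-square stability; moment Lyapunov exponent.*

## I. INTRODUCTION

The user of an adaptive filter needs to know how large the step-size may be. For the least mean square (LMS) algorithm with independent Gaussian regressors, the mean-square stability limit is classical [1]. On a tapped delay line the regressors are dependent, and the exact analysis of even short LMS filters is considerably harder [2, 3]. An error nonlinearity can change the answer qualitatively. The least mean fourth algorithm with Gaussian input has a positive probability of divergence (POD) at every step-size [4], whereas the time-averaged mean absolute error of the sign algorithm is bounded at every step-size [5].

Algorithms based on the maximum correntropy criterion (MCC) [6, 7] use a nonlinearity that vanishes for large errors. Chen, Xing, Zhao, Zheng and Príncipe [8] extended them to the GMCC family. They gave a sufficient condition for mean-square stability by the method of [9], treating the *a priori* error as Gaussian. They also proved that the POD of a noise-free scalar filter is zero. They left the vector case with noise open, and reported that simulations point to zero POD in most situations. Other analyses give the steady-state error [10], or sufficient step-size conditions for variants of MCC under simplifying statistical assumptions [11-13]. To our knowledge, neither the POD nor the true mean-square stability limit has been determined.

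In this paper we determine both. From the input covariance and the step-size we construct a linear stochastic differential equation, with Lyapunov exponent $\gamma$ and moment exponents $\Lambda(p)$. We prove that the POD is one if $\gamma>0$ and zero if $\gamma<0$. We also prove that the $q$-th moment of the weight error is bounded if $\Lambda(q+3)<0$ and unbounded if $\Lambda(q+3)>0$. With two or more taps, $\gamma$ is positive at all large step-sizes, so the scalar example of [8] is exceptional. On the other hand, the algorithm is robust in a very strong sense: no noise distribution, however impulsive or asymmetric, moves any of these limits.

The mechanism is geometric. When the weight error has a large norm $r$, a significant update occurs with probability of order $1/r$, and only for inputs nearly orthogonal to the error. Such a sideways step lengthens the error vector, in competition with the restoring drift. Transience caused by transverse steps is known for non-homogeneous random walks [14, 15]. The classification in [15] concerns zero-drift Markov walks whose radial and total variances do not depend on direction, and none of these conditions holds here in general. We use the exponents of Khasminskii and Arnold [16, 17], Baxendale's idea of taking their eigenfunctions as Lyapunov functions of a nonlinear system [18], and state-dependent drift arguments as in [19]. Moment thresholds of a related kind are known for least-squares stochastic gradient descent [20]. The main new step is to show that a large GMCC weight error follows a time-changed *linear* equation, even when the regressors are dependent.

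Section II defines the exponents and gives their properties. Section III describes the algorithm at large weight errors. Sections IV and V treat the POD and the mean-square stability. Section VI gives examples, and Section VII concludes.

## II. STABILITY EXPONENTS

### *A. Signal model*

Let the desired signal be $d_n=W_0^TX_n+v_n$, where $W_0\in\mathbb R^m$ and $m\ge2$. With step-size $\eta>0$, kernel parameter $\lambda>0$ and shape parameter $\alpha>1$, the GMCC algorithm is

$$W(n)=W(n-1)+\eta f(e_n)X_n,\qquad f(e)=\exp(-\lambda|e|^\alpha)|e|^{\alpha-1}\operatorname{sign}(e),\tag{1}$$

where $e_n=d_n-W(n-1)^TX_n$. The weight error $w_n=W_0-W(n)$ obeys

$$w_n=w_{n-1}-\eta f(e_n)X_n,\qquad e_n=w_{n-1}^TX_n+v_n.\tag{2}$$

The initial error $w_0$ is an arbitrary fixed vector. As in [4, 8], the POD is $\Pr\{\|w_n\|\to\infty\}$. We make two assumptions.

**A1**: $X_n=\sum_{j\ge0}H_j\xi_{n-j}$, where the $\xi_j$ are i.i.d. standard Gaussian vectors of any finite dimension, and $\|H_j\|\le C\nu^j$ for some $\nu\in(0,1)$. The matrix $R=\mathbf E[X_nX_n^T]$ is positive definite.

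**A2**: The $v_n$ are i.i.d., independent of $\{\xi_j\}$, and not almost surely constant.

*Remark 1*: A1 covers independent regressors. It also covers the delay line $X_n=[x_n,\dots,x_{n-m+1}]^T$ fed by any stable Gaussian ARMA process. A2 requires no moment, density or symmetry. Of $f$ we use only that it is odd, that $ef(e)>0$ for $e\ne0$, that $|f(e)|\le C\exp(-|e|)$, and that it is Hölder continuous with some exponent $\beta\in(0,1]$. The results hold for every such nonlinearity.

### *B. Definition*

Put $A=\int_{\mathbb R}ef(e)\,de$ and $B=\int_{\mathbb R}f^2(e)\,de$, and define

$$\kappa=\frac{2A}{B}=2^{3-1/\alpha}\lambda^{1-2/\alpha}\frac{\Gamma(1+1/\alpha)}{\Gamma(2-1/\alpha)},\qquad\theta=\frac\kappa\eta.\tag{3}$$

Choose orthonormal coordinates in which $R=\operatorname{diag}(\rho_1,\dots,\rho_m)$. Write $T=\operatorname{Tr}R$, $\chi=\rho_{\max}/\rho_{\min}$ and $s=s(w)=(w^TRw)^{1/2}$. Consider the Itô equation

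$$dy=-\theta Ry\,dt+\sum_{k<l}\sqrt{2\rho_k\rho_l}\,(y_k\mathbf e_l-y_l\mathbf e_k)\,d\omega_{kl},\qquad y(0)=w\ne0,\tag{4}$$

where the $\mathbf e_k$ are the coordinate vectors and the $\omega_{kl}$ are independent Brownian motions. The *stability exponents* of the filter are

$$\gamma=\lim_{t\to\infty}\frac1t\mathbf E\log\|y(t)\|,\qquad\Lambda(p)=\lim_{t\to\infty}\frac1t\log\mathbf E\|y(t)\|^p,\quad p\in\mathbb R.\tag{5}$$

They depend only on $R$ and $\kappa/\eta$. The generator of (4) is

$$G=\operatorname{Tr}\big[(s^2R-Rww^TR)\nabla^2\big]-\theta(Rw)^T\nabla=\sum_{k<l}\rho_k\rho_lJ_{kl}^2+(Dw)^T\nabla,\tag{6}$$

where $J_{kl}=w_k\partial_l-w_l\partial_k$, and $D$ is diagonal with entries $D_k=\rho_k(T-\rho_k-\theta)$. The second form follows by expanding $J_{kl}^2$.

### *C. Properties*

Let $u=w/\|w\|$ and $\psi(u)=u^TDu$, and let $G_0$ denote the action of $G$ on functions of $u$. Then

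$$G\big(\|w\|^p\varphi(u)\big)=\|w\|^p(G_0+p\psi)\varphi.$$

Since $\sum_{k<l}J_{kl}^2$ is the spherical Laplacian, $G_0$ is elliptic and has a unique invariant probability $\pi$. The first property therefore collects standard facts [16, 17], with analyticity given by the perturbation theory of a simple eigenvalue [21].

*Property 1*: $\Lambda(p)$ is the simple principal eigenvalue of $G_0+p\psi$, and its eigenfunction and adjoint eigenfunction are smooth and positive. The limit

$$V_p(w)=\lim_{t\to\infty}e^{-\Lambda(p)t}\,\mathbf E\|y(t)\|^p\tag{7}$$

is smooth and positive for $w\neq0$, is homogeneous of degree $p$, and satisfies $GV_p=\Lambda(p)V_p$. The function $\Lambda$ is convex in $p$ and real analytic in $(p,\theta)$, with $\Lambda(0)=0$ and $\Lambda'(0)=\gamma=\int\psi\,d\pi$.

Integration against the adjoint eigenfunction gives a *comparison principle*. If $U$ is smooth, positive and homogeneous of degree $p$, and $GU\le aU$, then $\Lambda(p)\le a$, with strict inequality unless $GU\equiv aU$. The same holds with the inequalities reversed. Similarly, for smooth $h$,

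$$\gamma=\int Gg\,d\pi\quad\text{whenever }g(w)=\log\|w\|+h(u).\tag{8}$$

*Property 2*: As functions of $\eta$, the exponents $\gamma$ and $\Lambda(p)$, $p>0$, are negative to the left and positive to the right of the interval

$$\mathcal I=\left[\frac{\kappa}{T-\rho_{\min}},\ \frac{\kappa}{T-\rho_{\max}}\right].\tag{9}$$

Moreover, $\gamma$ vanishes at only finitely many step-sizes.

*Proof*: Property 1 and comparison with $\|w\|^p$ give $\min_kD_k\le\gamma\le\Lambda(p)/p\le\max_kD_k$. This proves the first claim, and the second follows by analyticity. ∎

*Property 3*: For $p\ge1$, $\Lambda(p)$ is strictly increasing in $\eta$, and so has a unique zero $\eta_p$. If $\chi>1$, then $\eta_p$ is strictly decreasing in $p$.

*Property 4*: Let

$$\Phi(\eta)=\sum_{k=1}^m\frac{\eta\rho_k}{\kappa+\eta\rho_k}.\tag{10}$$

At $\eta=\eta_p$ we have

$$\Phi(\eta)=1-(p-2)\varepsilon\quad\text{for some }\ 0\le\varepsilon\le\frac{\chi(\chi-1)^2}{4m^3}.\tag{11}$$

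At every zero of $\gamma$, (11) holds with $p=0$. In particular, $\eta_2$ is the root of $\Phi=1$.

*Property 5*: If $\chi=1$ or $m\ge2+2\chi^{5/2}$, then $\gamma$ has exactly one zero.

*Proof of Properties 3-5*: See Appendix A.

## III. BEHAVIOR AT LARGE WEIGHT ERRORS

The weight error together with the past innovations is a Markov chain for the filtration $\mathcal F_n=\sigma(\xi_j,v_j:j\le n)$. In this section, probabilities are conditional on the initial state of this chain. Positive constants $c,C$ may change from line to line, but do not depend on that state. Define

$$Z_n=\sum_{j\ge0}\nu^j\|\xi_{n-j}\|,\qquad S_n=\max\{\|w_n\|,Z_n^2\}.$$

Then

$$Z_n=\nu Z_{n-1}+\|\xi_n\|,\qquad\|X_n\|+\|w_n-w_{n-1}\|\le CZ_n.\tag{12}$$

### *A. One stage of adaptation*

A state is *regular* if $Z^2\le\|w\|$. From a regular state with $r=\|w_0\|$ large, a *stage* lasts until

$$\tau=\min\{n\ge1:\ \|w_n\|\notin(r/2,2r)\ \text{ or }\ n\ge r^3\}.$$

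The stage *succeeds* if its final state is regular and $r/3\le\|w_\tau\|\le3r$.

We call a quantity *negligible* if it is $O(r^{-a})$ for every $a$, and we write $\tilde O$ for a bound up to powers of $\log r$. Let $\mathcal E$ be the event that $\|\xi_j\|\le\log r$ for $1\le j\le2r^3$. Its complement has negligible probability. By (12), each moment of $w_n$, $X_n$ and $Z_n$, $n\le2r^3$, is bounded by a power of $r$. Hence $\mathcal E^c$ contributes negligibly to all expectations below. On $\mathcal E$,

$$Z_n\le\nu^n\sqrt r+C\log r,\qquad\|w_n-w_0\|\le C(\sqrt r+n\log r),\qquad n\le2r^3.\tag{13}$$

Thus, for large $r$, on $\mathcal E$ we have $\tau\ge cr/\log r$ and $Z_\tau\le C\log r$, and the stage succeeds.

*Lemma 1*: Let $L=\dfrac{\eta^2B}{2\sqrt{2\pi}\,s^3}\,G$. For every smooth compactly supported $g$, uniformly over regular initial states as $r\to\infty$,

$$\mathbf E\,g(w_\tau/r)-g(w_0/r)=r^{-3}\,\mathbf E\sum_{k=0}^{\tau-1}(Lg)(w_k/r)+o(1).\tag{14}$$

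*Proof*: See Appendix B.

*Lemma 2*: Fix $p\in\mathbb R$. For all regular states with $r$ large enough, $\Pr\{\tau\ge cr^3\}\ge c$, and

$$\mathbf E[V_p(w_\tau);\text{success}]\ \begin{cases}\le(1-c)V_p(w_0)&\text{if }\Lambda(p)<0,\\ \ge V_p(w_0)&\text{if }\Lambda(p)>0.\end{cases}\tag{15}$$

*Proof*: In (14), take $0\le g\le1$ equal to one on the unit sphere and zero outside $\{1/2<\|w\|<2\}$. The probability that $\|w_\tau\|\notin(r/2,2r)$ is then at most $Cr^{-3}\mathbf E\tau+o(1)$. The complementary event implies $\tau\ge r^3$, so its probability is at most $r^{-3}\mathbf E\tau$. Hence $\mathbf E\tau\ge cr^3$. Since $\tau\le2r^3$, the first claim follows.

Next take $g=V_p$ on $\{1/3\le\|w\|\le3\}$. On this set $Lg$ has the sign of $\Lambda(p)$ and is bounded away from zero. Failure has negligible probability, so (14) and $\mathbf E\tau\ge cr^3$ give (15). ∎

Fix a large $r_0$. A *run* starts from a regular state with $\|w_0\|>r_0$. It performs successive stages, and stops as soon as one of them fails or ends with $\|w\|\le r_0$. Let $\mathcal A_k$ be the event that the run has not stopped after $k$ stages. Let $t_k$ be the end of stage $k$, with $t_0=0$, and put

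$$r_{(k)}=\|w_{t_k}\|,\qquad Y_k=V_p(w_{t_k})\mathbb I(\mathcal A_k).$$

On $\mathcal A_k$,

$$t_{k+1}-t_k\le2r_{(k)}^3,\qquad r_{(k)}/2<\|w_n\|<2r_{(k)}\quad\text{for }t_k\le n<t_{k+1}.\tag{16}$$

### *B. Leaving and re-entering bounded sets*

*Lemma 3*: For any $r_*,r_1>0$ there are $n_0$, $r_2$ and $\delta>0$ with the following property. From every state with $S_0\le r_*$, the chain reaches a regular state with $r_1<\|w\|<r_2$ at one of the times $1,\dots,n_0$ with probability at least $\delta$.

*Proof*: See Appendix C.

*Lemma 4*: Suppose that $p>0$ and $\Lambda(p)<0$. For $r_0$ large enough, $n_*=\min\{n\ge0:S_n\le r_0\}$ is almost surely finite from every state. If also $p\ge3$ and $0<q<p$, then

$$\mathbf E[\|w_n\|^q;\,n<n_*]\le CS_0^p\,(n+1)^{-(p-q)/3}.\tag{17}$$

*Proof*: Let $U=V_p(w)+Z^{2p}$, with $V_p(0)=0$. This function is comparable to $S^p$. Define a *move* to be a stage if the current state is regular, and a single iteration otherwise. We claim that, when $S_0$ is large, the expected value of $U$ after one move is at most $(1-c)U$.

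For a regular state this follows from (15), because failure contributes negligibly and $\mathbf EZ_\tau^{2p}=\tilde O(1)$. For any other state, $\|w_0\|<Z_0^2=S_0$. By (12) and the continuity and homogeneity of $V_p$,

$$\mathbf EZ_1^{2p}=(\nu^{2p}+o(1))Z_0^{2p},\qquad\mathbf E|V_p(w_1)-V_p(w_0)|=o(Z_0^{2p}).$$

This proves the claim.

Let $S_{(k)}$ be the value of $S$ after $k$ moves, and let $k_*$ be the first $k$ with $S_{(k)}\le r_0$. Iterating the claim gives

$$\mathbf E[S_{(k)}^p;\,k<k_*]\le C(1-c)^kS_0^p.$$

Hence $k_*$ and $n_*$ are finite. Put $\Sigma=8\sum_{k<k_*}S_{(k)}^3$. Then $n_*\le\Sigma$, and $\|w_n\|^3\le\Sigma$ for $n<n_*$. For $p\ge3$, Minkowski's inequality gives $\mathbf E\Sigma^{p/3}\le CS_0^p$. The left side of (17) is at most $\mathbf E[\Sigma^{q/3};\Sigma\ge n+1]$, and (17) follows. ∎

## IV. PROBABILITY OF DIVERGENCE

*Theorem 1*: Under A1 and A2, the following statements hold for every initial weight vector.

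1) If $\gamma<0$, the POD is zero. Almost surely, $w_n$ returns infinitely often to a fixed bounded set.

2) If $\gamma>0$, the POD is one. Almost surely,

$$\lim_{n\to\infty}\frac{\log\|w_n\|}{\log n}=\frac13.\tag{18}$$

*Proof*: If $\gamma<0$, then $\Lambda(p)<0$ for some small $p>0$, and repeated use of Lemma 4 gives 1).

Let $\gamma>0$, and choose $p<0$ with $\Lambda(p)<0$. Along a run, $(1-c)^{-k}Y_k$ is a nonnegative supermartingale by (15). A successful stage that stops the run ends with $V_p\ge cr_0^p$. A stage started at norm $r$ fails with probability at most $Cr^p$. Therefore

$$\Pr\{\text{the run stops}\}\le Cr_0^{|p|}\sum_{k\ge0}\mathbf EY_k\le C(r_0/\|w_0\|)^{|p|}.\tag{19}$$

Choose $r_1>r_0$ so that this is at most $1/2$ whenever $\|w_0\|>r_1$.

We next show that (18) holds almost surely on the event that the run never stops. The supermartingale is almost surely bounded, so $r_{(k)}$ grows at least exponentially. In particular, $k=O(\log r_{(k)})$. The maximal inequality gives

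$$\Pr\Big\{\mathcal A_j,\ \sup_{k\ge j}Y_k\ge j^2Y_j\Big\}\le j^{-2}.$$

By the Borel-Cantelli lemma, $r_{(j)}\le Cj^{2/|p|}r_{(k)}$ for all large $j$ and all $k\ge j$. With (16), this gives $t_{k+1}\le k^Cr_{(k)}^3$ for large $k$.

Conversely, by Lemma 2, a stage starting at $r_{(j)}$ lasts at least $cr_{(j)}^3$ iterations with conditional probability at least $c$. By Borel-Cantelli again, for all large $k$ this happens in one of the last $\lceil C\log k\rceil$ stages before $t_k$. Since $r_{(j)}\ge3^{-(k-j)}r_{(k)}$, we obtain $t_k\ge k^{-C}r_{(k)}^3$. These two bounds and (16) prove (18) on a run that never stops.

Finally, let $\mathcal D$ be the event (18), which is invariant under time shifts. The sequence $Z_n$ is stationary and ergodic, so for a suitable constant $z$ we have $Z_n\le z$ infinitely often. Enlarge $r_1$ so that $r_1\ge z^2$. At each such time, either the state is regular with $\|w_n\|>r_1$, or $S_n\le r_1$. In both cases $\Pr\{\mathcal D\mid\mathcal F_n\}\ge\delta/2$, by (19) and Lemma 3 with $r_*=r_1$. These conditional probabilities converge almost surely to $\mathbb I(\mathcal D)$ by Lévy's zero-one law. Hence $\Pr\{\mathcal D\}=1$. ∎

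*Remark 2*: By Property 2, Theorem 1 determines the POD at all but finitely many step-sizes. In particular, the filter diverges almost surely whenever $\eta>\kappa/(T-\rho_{\max})$. Such divergence is hard to see in a short simulation. The test in [8] asks whether $\|w_n\|^2>100$ at $n=1000$, while the weight error power grows only as $n^{2/3+o(1)}$.

## V. MEAN-SQUARE STABILITY

### *A. The exact limit*

*Theorem 2*: Under A1 and A2, the following statements hold for every initial weight vector and every $q>0$.

1) If $\eta<\eta_{q+3}$, then $\sup_n\mathbf E\|w_n\|^q<\infty$.

2) If $\eta>\eta_{q+3}$, then $\frac1n\sum_{j=1}^n\mathbf E\|w_j\|^q\to\infty$.

3) If $\eta<\eta_3$, then $\{w_n\}$ is bounded in probability. If $\eta>\eta_3$, then $\frac1n\sum_{j=1}^n\Pr\{\|w_j\|\le r\}\to0$ for every $r$.

In particular, the exact limit of mean-square stability is $\eta_5$.

*Proof*: Suppose that $\eta<\eta_{q+3}$. By continuity, $\Lambda(p)<0$ for some $p>q+3$. Take $r_0$ from Lemma 4. By (12), $\mathbf ES_0^p<\infty$ and $\mathbf E[S_{l+1}^p;S_l\le r_0]\le C$. Decompose according to the last time $l\le n$, if there is one, at which $S_l\le r_0$. Then (17) gives

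$$\mathbf E\|w_n\|^q\le r_0^q+C\,\mathbf ES_0^p+C\sum_{l=0}^{n-1}(n-l)^{-(p-q)/3}.$$

This is bounded because $p-q>3$, which proves 1). If $\eta<\eta_3$, then $\Lambda(q+3)<0$ for some $q>0$, and the first half of 3) follows.

Now allow $q\ge0$, put $p=q+3$, and suppose that $\eta>\eta_p$. Fix $r_*>0$, and consider runs with a large $r_0\ge2r_*$. By (15),

$$\mathbf EY_{j+1}\ge\mathbf EY_j-Cr_0^p\Pr\{\mathcal A_j\setminus\mathcal A_{j+1}\}.$$

The events on the right are disjoint. Hence there is $r_1>r_0$ such that $\mathbf EY_j\ge1$ for all $j$ whenever the run starts with $\|w\|>r_1$. By Lemma 2 and (16),

$$\mathbf E\sum_{j=0}^{k-1}\mathbb I(\mathcal A_j)\sum_{t_j\le n<t_{j+1}}\|w_n\|^q\ \ge\ c\sum_{j=0}^{k-1}\mathbf E[r_{(j)}^{q+3};\mathcal A_j]\ \ge\ ck.\tag{20}$$

Take $n_0,r_2,\delta$ from Lemma 3, and fix $k$. For each time $l$ with $S_l\le r_*$, start a run at the first time in $(l,l+n_0]$ at which the state is regular with $r_1<\|w\|<r_2$. Let $F_l$ be the double sum in (20) for this run, or zero if there is no such time. Then $\mathbf E[F_l\mid\mathcal F_l]\ge c\delta k$ on $\{S_l\le r_*\}$. Since $r_{(j)}\le3^jr_2$, the sum $F_l$ involves only times up to $l+n_k$, for a deterministic $n_k$.

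Each time $n$ is counted in at most $n_0$ of the sums $F_l$. Indeed, $S>r_*$ from the start of the run up to $n$. So the last visit to $\{S\le r_*\}$ before $n$ must lie in $[l,l+n_0)$. Define

$$M_n=\frac1n\sum_{j=1}^n\mathbf E\|w_j\|^q,\qquad P_n=\frac1n\sum_{j=1}^n\Pr\{S_j\le r_*\}.$$

We have shown that

$$M_n\ge\frac{c\delta k}{n_0}\Big(P_n-\frac{n_k}n\Big)\quad\text{for every }k,\tag{21}$$

where $c,\delta,n_0$ do not depend on $k$.

For $q=0$ we have $M_n=1$, so $P_n\to0$ for every $r_*$. Since $Z_n$ is stationary, the second half of 3) follows. For $q>0$, suppose that $M_n$ is bounded along a subsequence. By Markov's inequality and the stationarity of $Z_n$, some $r_*$ makes $P_n\ge1/2$ along that subsequence. This contradicts (21) for large $k$, and 2) follows. ∎

*Remark 3*: The shift from $q$ to $q+3$ is the cost of ignoring large errors. An excursion to norm $r$ lasts about $r^3$ iterations, so it contributes about $r^{q+3}$ to the accumulated $q$-th moment.

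*Remark 4*: For $m=1$ we have $G=-\theta\rho_1w\,\partial_w$, $V_p=|w|^p$ and $\Lambda(p)=-p\theta\rho_1$. Lemmas 1, 2 and 4 remain valid. A scalar filter therefore has zero POD and bounded moments of all orders at every step-size. For Gaussian inputs, this extends the example of [8] to arbitrary i.i.d. noise.

### *B. White and colored inputs*

*Corollary 1*: Let $R=\sigma_x^2I$, as for a delay line with white input, and put

$$\eta_c=\frac{\kappa}{(m-1)\sigma_x^2}.\tag{22}$$

If $\eta<\eta_c$, the POD is zero and all moments of $\|w_n\|$ are bounded. If $\eta>\eta_c$, the POD is one.

*Proof*: The interval (9) is the single point $\eta_c$. Apply Theorems 1 and 2. ∎

*Corollary 2*: If $\chi>1$, each of the following regimes occurs on a nonempty open set of step-sizes.

| Step-size | POD | Weight error |
|---|---|---|
| $\eta<\eta_5$ | 0 | bounded in mean square |
| $\eta_5<\eta<\eta_3$ | 0 | bounded in probability, but not in mean square |
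| $\eta>\eta_3$ and $\gamma<0$ | 0 | expected fraction of time in any bounded set tends to zero |
| $\gamma>0$ | 1 | norm grows as $n^{1/3+o(1)}$ |

As $m\to\infty$ with $\chi$ bounded, $\gamma$ eventually has a single zero. This zero, $\eta_3$ and $\eta_5$ all equal $\eta_2\,(1+O(m^{-3}))$, where $\eta_2$ solves

$$\sum_{k=1}^m\frac{\eta\rho_k}{\kappa+\eta\rho_k}=1.\tag{23}$$

*Proof*: Property 3 gives $\eta_5<\eta_3<\eta_1$, and $\gamma\le\Lambda(1)<0$ for $\eta<\eta_1$. So the third regime contains $(\eta_3,\eta_1)$, and the table follows from Property 2 and Theorems 1 and 2. The derivative $d\Phi/d\log\eta=\sum_k\theta\rho_k/(\theta+\rho_k)^2$ tends to one uniformly on $\mathcal I$. Properties 4 and 5 now give the remaining claims. ∎

## VI. EXAMPLES

The values in this section are evaluations of the formulas above, not simulation results.

First, consider the MCC algorithm ($\alpha=2$). Here $\kappa=4\sqrt2$, so no stability limit depends on the kernel bandwidth. A nine-tap filter with unit-power white input is stable for $\eta<1/\sqrt2$ and diverges almost surely for $\eta>1/\sqrt2$. Narrowing the kernel cannot prevent this divergence.

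Second, take the parameters of the steady-state experiment in [8], namely $\alpha=4$, $\lambda=0.03$, $m=20$ and $\sigma_x^2=1$. Then $\kappa\approx1.149$ and $\eta_c\approx0.0605$. The same value applies to uniform, binary and Cauchy noise.

Third, let $m=2$ and $u=(\cos\vartheta,\sin\vartheta)^T$. Then $G_0=\rho_1\rho_2\partial_\vartheta^2+\frac12\psi'\partial_\vartheta$. The density of $\pi$ is proportional to $\exp(-x\cos2\vartheta)$, where $x=\theta(\rho_1-\rho_2)/(4\rho_1\rho_2)$. The POD is therefore decided by the sign of

$$\gamma=\rho_1\rho_2-\frac\theta2\left[\rho_1+\rho_2-(\rho_1-\rho_2)\frac{I_1(x)}{I_0(x)}\right],\tag{24}$$

where $I_0$ and $I_1$ are modified Bessel functions.

## VII. CONCLUSION

The global stability of the GMCC algorithm with Gaussian input is governed by one linear stochastic differential equation. Its Lyapunov exponent decides whether the POD is zero or one, and its moment exponent of order $q+3$ decides whether the $q$-th moment of the weight error is bounded. The limits depend on the kernel only through $\kappa$ and on the input only through the eigenvalues of $R$. In particular, the independence assumption gives the exact limits for this algorithm, and the noise has no effect on them. The analysis does not cover the critical step-sizes themselves, non-Gaussian inputs, or $\alpha\le1$. For colored inputs outside the range of Property 5, the criterion of Theorem 1 holds, but we have not proved that $\gamma$ changes sign only once.

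## APPENDIX A

## PROOF OF PROPERTIES 3-5

*Proof of Property 3*: The solution of (4) is linear in $w$, so $V_p$ is convex for $p\ge1$ by (7). The operator $G$ commutes with sign changes of the coordinates, so $V_p$ is even in each coordinate. Hence $w_k\partial_kV_p\ge0$, and Euler's identity gives $(Rw)^T\nabla V_p\ge p\rho_{\min}V_p$. For $\theta'>\theta$, the corresponding generator $G'$ therefore satisfies

$$G'V_p\le\big(\Lambda(p)-(\theta'-\theta)p\rho_{\min}\big)V_p.$$

By comparison, $\Lambda(p)$ is strictly decreasing in $\theta$. Property 2 shows that it has a zero.

Let $1\le p<p'$, $\eta=\eta_{p'}$, $V=V_{p'}$ and $a=p/p'$. Since $GV=0$,

$$G(V^a)=-a(1-a)V^{a-2}\sum_{k<l}\rho_k\rho_l(J_{kl}V)^2\le0.$$

If this vanishes identically, then $V$ is constant on the sphere. In that case $GV=0$ forces $D=0$, and so $\chi=1$. Otherwise $\Lambda(p)<0$ by comparison, which means $\eta_p>\eta_{p'}$. ∎

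*Proof of Property 4*: Put $\mu_k=1/(\theta+\rho_k)$ and $Q=\sum_k\mu_kw_k^2$. From (6),

$$GQ=2s^2(\Phi-1),\qquad\nabla Q^T(s^2R-Rww^TR)\nabla Q=4s^4\operatorname{Var}_w(\mu),$$

where the variance is taken with the weights $\rho_kw_k^2/s^2$. With $\varepsilon(w)=s^2\operatorname{Var}_w(\mu)/Q$, the chain rule gives

$$G\big(Q^{p/2}/p\big)=s^2Q^{p/2-1}\big[\Phi-1+(p-2)\varepsilon(w)\big].\tag{A.1}$$

For $p=0$ this holds with $\frac12\log Q$ in place of $Q^{p/2}/p$. By comparison, or by (8), the bracket vanishes somewhere on the sphere whenever the corresponding exponent is zero. In that case $\eta\in\mathcal I$, so $\theta+\rho_k\ge m\rho_{\min}$ for all $k$. Finally, $s^2/Q\le\rho_{\max}(\theta+\rho_{\max})$ and $\operatorname{Var}_w(\mu)\le(\mu_{\max}-\mu_{\min})^2/4$. Hence

$$0\le\varepsilon(w)\le\frac{\rho_{\max}(\rho_{\max}-\rho_{\min})^2}{4(\theta+\rho_{\min})^2(\theta+\rho_{\max})}\le\frac{\chi(\chi-1)^2}{4m^3}.\qquad∎$$

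*Proof of Property 5*: A zero exists by Property 2, and it is unique if $\chi=1$. Let $m\ge2+2\chi^{5/2}$, and suppose that $\gamma=0$. Then $G_0h=-\psi$ has a smooth solution, and $g=\log\|w\|+h(u)$ satisfies $Gg=0$.

We have $t:=T-\theta\in[\rho_{\min},\rho_{\max}]$ and $D_k=t^2/4-(\rho_k-t/2)^2$. Thus $d:=\max_kD_k-\min_kD_k<\rho_{\max}^2$. On the sphere, $\|\nabla\psi\|\le d$ and $\|\frac12\operatorname{Hess}\psi\|\le d$, and

$$G_0=\rho_{\min}^2\Delta_{\rm sphere}+\sum_{k<l}(\rho_k\rho_l-\rho_{\min}^2)J_{kl}^2+\tfrac12\nabla\psi^T\nabla.$$

Each $J=J_{kl}$ generates isometries, so $\frac12J^2\|\nabla h\|^2=\|\nabla Jh\|^2+\nabla h^T\nabla J^2h$. The sphere has Ricci curvature $m-2$. Bochner's formula therefore gives

$$\tfrac12G_0\|\nabla h\|^2\ge-\nabla h^T\nabla\psi+\big((m-2)\rho_{\min}^2-d\big)\|\nabla h\|^2.$$

Evaluating at a maximum of $\|\nabla h\|$, we obtain

$$\max\|\nabla h\|\le\frac{d}{(m-2)\rho_{\min}^2-d}<\chi^{-1/2}.$$

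On the unit sphere $\|Ru\|\le\sqrt\chi\,s^2$, so $(Ru)^T\nabla g\ge s^2-\|Ru\|\|\nabla h\|>0$. For any $\theta'\ne\theta$, the function $G'g=(\theta-\theta')(Rw)^T\nabla g$ thus has a strict sign. By (8), $\gamma$ does not vanish at $\theta'$. ∎

## APPENDIX B

## PROOF OF LEMMA 1

The drift of one iteration is of order $r^{-2}$. This is also the order of the probability of two nearby updates, so their interaction cannot simply be discarded. Step 4 shows that it cancels.

*Step 1: Non-degeneracy.* We claim that, for every unit vector $u$ and any set of at most three distinct indices, the stationary covariance matrix of the variables $u^TX_j$ is at least $cI$.

The function $h_u(z)=\sum_jH_j^Tu\,z^j$ is analytic in the unit disc. It is not identically zero, because $R>0$. It therefore has no zero on some circle centered at the origin with radius at most $1/2$. By continuity in $u$ and compactness, each $u$ has such a circle on which $\|h_u\|\ge c$, with $c$ independent of $u$.

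Let $P(z)=\sum_ia_iz^i$ be a real polynomial with $a_0=1$. The variance of $\sum_ia_iu^TX_{n-i}$ is the sum of the squared norms of the Taylor coefficients of $Ph_u$. By the Cauchy-Schwarz inequality, this is at least $\frac34\max\|Ph_u\|^2$ over that circle. By the maximum principle, $\max|P|\ge1$ there. So the error variance in predicting $u^TX_n$ from its own past is at least $3c^2/4$. The covariance matrices in question thus have determinants bounded below. Their entries are bounded above, which proves the claim.

*Step 2: Significant updates are rare.* Put $N=\lceil\log^2r\rceil$ and $K=\log^5r$. Fix $2N\le k<r^3$, and let $n=k+N$. In Steps 2-5, all probabilities and expectations are restricted to $\{k<\tau\}$, and all bounds are uniform in $k$.

For $k<j\le n$, define $\bar e_j=w_k^TX_j+v_j$, and call $j$ *active* if $|w_{k-N}^TX_j+v_j|\le K$. On $\mathcal E$, (12) and (13) show that all inputs and increments in the window $[k-N,n]$ are $O(\log r)$. Thus $e_j$, $\bar e_j$ and $w_{k-N}^TX_j+v_j$ differ by $O(\log^4r)$. At an inactive index, $f$ is therefore negligible at every argument within $O(\log^4r)$ of $\bar e_j$.

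Let $M$ be the number of active indices. Condition on $\mathcal F_{k-N}$ and on the noise. On the larger event $\{k-N<\tau\}$ we have $\|w_{k-N}\|>r/2$. The conditional covariances of the $X_j$, $j>k$, differ from the stationary ones by $O(\nu^{2N})$. By Step 1, any $l\le3$ given indices are all active with probability at most $C(K/r)^l$. Hence

$$\Pr\{M\ge l\}=\tilde O(r^{-l}),\qquad l=1,2,3.\tag{B.1}$$

*Step 3: Expansion of one increment.* Write $\Delta=-\eta f(e_n)X_n$ and $\bar\Delta=-\eta f(\bar e_n)X_n$. With derivatives evaluated at $w_k/r$,

$$g\Big(\frac{w_n}r\Big)-g\Big(\frac{w_{n-1}}r\Big)=\frac{\nabla g^T\Delta}{r}+\frac{\Delta^T\nabla^2g\,\Delta}{2r^2}+O\left(\frac{\|\Delta\|\|w_{n-1}-w_k\|}{r^2}+\frac{\|\Delta\|^3}{r^3}\right).\tag{B.2}$$

On $\mathcal E$, $\Delta$ is negligible unless $M\ge1$, and $\|\Delta\|\|w_{n-1}-w_k\|$ is negligible unless $M\ge2$. So the remainder has expectation $\tilde O(r^{-4})$. By Hölder continuity, $\Delta-\bar\Delta$ is also negligible unless $M\ge2$. Replacing $\Delta$ by $\bar\Delta$ in the quadratic term therefore costs $\tilde O(r^{-4})$.

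For the linear term, write

$$f(e_n)=f(\bar e_n)+\sum_{k<j<n}\Pi_j+\Omega,\qquad\Pi_j=f\big(\bar e_n-\eta f(\bar e_j)X_j^TX_n\big)-f(\bar e_n).\tag{B.3}$$

We always have $\Omega=O(N)$. On $\mathcal E\cap\{M\le2\}$, $\Omega$ is negligible, as the following cases show.

- If $n$ is inactive, every term is negligible.
- If only $n$ is active, then $e_n-\bar e_n$ and all the $\Pi_j$ are negligible.
- If $n$ and one other index $j$ are active, then $e_j-\bar e_j$ is negligible. Hence $e_n$ differs negligibly from $\bar e_n-\eta f(\bar e_j)X_j^TX_n$, and $\Pi_i$ is negligible for $i\ne j$.

By (B.1), $\Omega$ contributes $\tilde O(r^{-4})$ to the expectation of (B.2).

*Step 4: Cancellation of pair terms.* We show that

$$\mathbf E\big\|\mathbf E[\Pi_jX_n\mid\mathcal F_k]\big\|=\tilde O(r^{-2-\beta}).\tag{B.4}$$

Condition on $\mathcal F_k$ and on the noise. Let $\sigma\zeta$, with $\zeta$ standard Gaussian, be the residual of $\bar e_n$ after regression on $\bar e_j$. Then $cr\le\sigma\le Cr$. Indeed, if $n-j\ge N/2$, even conditioning on $\mathcal F_j$ leaves a variance of at least $\sum_{i<N/2}\|H_i^Tw_k\|^2\ge cr^2$. Otherwise $j-k>N/2$, so the conditional covariance of the pair is within $O(r^2\nu^N)$ of the stationary one, and Step 1 applies.

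For $i=j,n$, write $X_i=X_i'+\zeta b_i$, where $\|b_i\|\le C$ and $(X_j',X_n')$ is conditionally independent of $\zeta$. Then $w_k^Tb_j=0$ and $w_k^Tb_n=\sigma$. Condition further on $(X_j',X_n')$. Outside an event of negligible probability, both vectors are $O(\log r)$. Now $\bar e_j$ is fixed, and $\bar e_n=\sigma(\zeta-\zeta_0)$ for a fixed $\zeta_0$.

Let $\phi$ be the standard Gaussian density. With $t=\bar e_n$ as the variable of integration, the conditional expectation of $\Pi_jX_n$ is

$$\frac1\sigma\int\big[f(t-a(t))-f(t)\big]\Psi(t)\,dt,\tag{B.5}$$

where $a=\eta f(\bar e_j)X_j^TX_n$ and $\Psi=X_n\phi(\zeta)$ are evaluated at $\zeta=\zeta_0+t/\sigma$.

The region $|\zeta|>\log r$ contributes negligibly. Elsewhere $a=O(\log^2r)$, so the region $|t|>K$ also contributes negligibly. If $|\zeta_0|>2\log r$, these two regions cover the line. Otherwise, on $|t|\le K$,

$$|a(t)-a(0)|+\|\Psi(t)-\Psi(0)\|=\tilde O(1/r).$$

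Freezing $a$ and $\Psi$ at $t=0$ then changes (B.5) by $\tilde O(r^{-1-\beta})$. The frozen integral over $|t|\le K$ is negligible, because

$$\int_{\mathbb R}\big[f(t-a(0))-f(t)\big]dt=0.$$

Thus (B.5) is $\tilde O(r^{-1-\beta})$. If $|\bar e_j|>K/2$, it is even negligible, since $|\Pi_j|\le C|f(\bar e_j)X_j^TX_n|^\beta$. On $\mathcal E$, the event $|\bar e_j|\le K/2$ implies that $j$ is active, so it has probability $\tilde O(1/r)$. This proves (B.4).

The pair terms therefore contribute $\tilde O(r^{-3-\beta})$ to the expectation of (B.2).

*Step 5: The main term.* In $X_n$, replace the innovations up to time $k$ by independent copies. The resulting vector $X\sim\mathcal N(0,R)$ is independent of $\mathcal F_k$, and every moment of $\|X-X_n\|$ is negligible. By Hölder continuity we may use $X$ in $\bar\Delta$.

Put $w=w_k$, $v=v_n$, $x=w^TX/s$ and $e=sx+v$. Then $x$ is standard Gaussian, and $X=xRw/s+X^\perp$. Here $X^\perp$ is independent of $x$ and has mean zero and covariance $R-Rww^TR/s^2$.

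Let $\phi_1(x)=x\phi(x)$ and $\phi_2(x)=x^2\phi(x)$. Using $\int f=0$ in the first line, we obtain, as $s\to\infty$,

$$\begin{aligned}
s^2\,\mathbf E[xf(e)]&=\mathbf E\int f(t)\,s\Big[\phi_1\Big(\frac{t-v}s\Big)-\phi_1\Big(\frac{-v}s\Big)\Big]dt\ \to\ \frac A{\sqrt{2\pi}},\\
s\,\mathbf E[f^2(e)]&=\mathbf E\int f^2(t)\,\phi\Big(\frac{t-v}s\Big)dt\ \to\ \frac B{\sqrt{2\pi}},\\
s\,\mathbf E[x^2f^2(e)]&=\mathbf E\int f^2(t)\,\phi_2\Big(\frac{t-v}s\Big)dt\ \to\ 0.
\end{aligned}$$

Dominated convergence applies because $\phi_1'$, $\phi$ and $\phi_2$ are bounded. No moment of $v$ is needed. Up to the negligible replacement error, it follows that

$$\mathbf E[\bar\Delta\mid\mathcal F_k]=-\frac{\eta A\,Rw}{\sqrt{2\pi}\,s^3}+o(r^{-2}),\qquad\mathbf E[\bar\Delta\bar\Delta^T\mid\mathcal F_k]=\frac{\eta^2B\,(s^2R-Rww^TR)}{\sqrt{2\pi}\,s^3}+o(r^{-1}).$$

*Step 6: Summation.* Since $\theta=2A/(\eta B)$, Steps 3-5 give

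$$\mathbf E\big[g(w_{k+N}/r)-g(w_{k+N-1}/r);\,k<\tau\big]=r^{-3}\,\mathbf E\big[(Lg)(w_k/r);\,k<\tau\big]+o(r^{-3}).$$

Sum over $2N\le k<r^3$. On $\mathcal E$, the left side telescopes to $g(w_{\tau+N-1}/r)-g(w_{3N-1}/r)$. By (12) and (13), this differs from $g(w_\tau/r)-g(w_0/r)$ by $O((\sqrt r+N\log r)/r)$. The terms with $k<2N$ on the right side of (14) total $O(N/r^3)$. This proves (14). ∎

## APPENDIX C

## PROOF OF LEMMA 3

By re-indexing the innovations at the outset, we may assume that $H_0\ne0$. For $n\ge1$,

$$X_n=\bar X_n+\sum_{i=1}^nH_{n-i}\xi_i,\qquad\|\bar X_n\|\le C\nu^nZ_0,$$

where $\bar X_n$ is determined by the initial state. The initial data $(w_0,Z_0,\bar X_1,\bar X_2,\dots)$ therefore range over a subset of a compact product of balls.

For each point of this product, we construct finitely many innovations, and noise values in the support of $v_1$, that lead to $\|w_n\|>\max\{r_1,Z_n^2\}$. By continuity, this inequality and a finite upper bound on $\|w_n\|$ persist in a neighborhood of the data and of the chosen values. A neighborhood of the chosen values has positive probability. A finite subcover then gives $n_0$, $r_2$ and $\delta$.

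Let $t$ be large. We first arrange that $\|w_l\|\ge ct$ and $Z_l\le Ct$ at some fixed time $l$. In this construction, constants may depend on the chosen point.

*Case 1: $H_0^Tw_0=0$.* Take $\xi_1=t\zeta$ with $H_0\zeta\ne0$. The error $e_1=w_0^T\bar X_1+v_1$ does not depend on $t$. By A2 we can choose $v_1$ so that $e_1\neq0$. Then $l=1$ works.

*Case 2: $H_0^Tw_0\ne0$.* Choose $b=H_0\zeta^*$ with $w_0^Tb=1$. Since $R>0$ and $m\ge2$, the range of some $H_{l-1}$ is not contained in $\mathbb Rb$. Put $y_n=\sum_{i=1}^nH_{n-i}\zeta_i$. For $(\zeta_1,\dots,\zeta_l)$ outside finitely many proper subspaces,

$$w_0^Ty_n\ne0\quad(n<l),\qquad y_l\notin\mathbb Rb.$$

Hold the noise at one point of its support, and take $\xi_n=t\zeta_n$ for $n<l$. By induction, $|e_n|\ge ct$ and $w_n\to w_0$ as $t\to\infty$, for each $n<l$. Now take $\xi_l=t\zeta_l+t'\zeta^*$, with $t'=O(t)$ chosen so that $e_l=1$. Since $y_l\notin\mathbb Rb$, we have $\|X_l\|\ge ct$, and so $\|w_l\|\ge ct$.

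In both cases, continue with $\xi_n=0$ and a fixed noise value $v^*$ for $O(\log t)$ iterations, until $Z_n\le1$. During these iterations, (2) gives

$$\|w_n\|^2\ge\|w_{n-1}\|^2-2\eta f(e_n)(e_n-v^*)\ge\|w_{n-1}\|^2-C.$$

The final squared norm is thus at least $ct^2-C\log t$. For large $t$, the required inequality holds. ∎
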